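\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\qed}{\hfill\rule{6pt}{6pt}}
\newcommand{\head}[1]{\par\bigskip\noindent\textbf{#1}\par\nopagebreak\medskip\noindent\ignorespaces}
\newcommand{\stm}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\prf}[1]{\par\medskip\noindent\textsc{#1}}
\newcommand{\step}[1]{\par\smallskip\emph{#1}}
\renewcommand{\abstractname}{}

\begin{document}

\begin{center}
{\bf\large The degree of sample moments needed for\\ efficient estimation of ARCH(1) models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent{\bf Abstract.} The least squares (LS) estimator of an ARCH model is a function of a few sample moments, and it is less efficient than the estimating function (EF) estimator. We determine how far this loss extends. Consider a stationary ARCH(1) process whose squares have tail index $\kappa$ and whose innovations have a smooth positive density with finite Fisher information for scale. Allow as an estimator any measurable function of the sums $\sum_{t\le n}X_{t-1}^{2i}X_t^{2j}$, with $i\le n^\gamma$ and $j$ bounded. If $\gamma<1/(2\kappa+1)$, these sums asymptotically carry no more local information than the finitely many sample moments that have finite variance. Locally uniform $\sqrt n$-consistency is then impossible without an eighth moment. For $4<\kappa\le6$, LS is optimal among regular estimators of this form when the innovation law is unknown or Gaussian. If $\gamma>1/(2\kappa+1)$ and the innovations have a fourth moment, a closed-form function of the same sums has the limit law of the EF estimator. For Gaussian innovations, $1/(2\kappa+1)$ is therefore the exact exponent at which efficiency becomes possible.
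\end{abstract}

\head{1. Introduction}
The squares of the ARCH process of Engle (1982) obey a linear autoregression, and this has led to many estimators that are computed from sample moments. They include conditional least squares (LS), the generalized method of moments (GMM) with polynomial instruments (Hansen (1982); Rich et al.\ (1991)), and the closed-form GARCH estimator of Kristensen and Linton (2006). Heavy tails are known to slow down particular statistics of this kind. See Davis and Mikosch (1998) for sample autocorrelations and Mikosch and Straumann (2002) for the Whittle estimator.

Chandra (2008) applied the estimating function (EF) theory of Godambe (1985) to ARCH models. The resulting two-stage estimator, studied earlier by Bose and Mukherjee (2003), has a closed form and the limit law of the quasi-maximum likelihood estimator. Assuming an eighth moment, Chandra's Theorem 2 bounds the asymptotic variance of LS from below by that of EF. The EF weights are rational functions of the data, and rational weights in the first stage also remove the moment condition on the process (Horv\'ath and Liese (2004); Aknouche (2012)).

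Can the gap between LS and EF be closed by using more sample moments? Gallant and Tauchen (1999) compared polynomial moment estimators with maximum likelihood. A growing family of square integrable instruments is known to be efficient if its span is dense (Chamberlain (1987); Donald et al.\ (2003)). That theory does not answer the question, because only finitely many powers of an ARCH process are square integrable. The remaining sample moments can still be computed, and nonlinear functions of them may be informative.

This paper answers the question for ARCH(1). Let $\kappa$ be the tail index of $X_t^2$, and consider sample moments of $(X_{t-1}^2,X_t^2)$ of degree at most $n^\gamma$ in the first variable and bounded degree in the second. For smooth innovation densities and $\gamma<1/(2\kappa+1)$, we find the limit of the experiment in which only these moments are observed. The moments of infinite variance add nothing to it. This gives lower bounds for all estimators based on them, with no continuity or linearity requirement. For $\gamma>1/(2\kappa+1)$ and innovations with a fourth moment, we recover the EF limit law from the same moments, although all but finitely many have infinite mean. We know of no earlier information bound for a growing family of sample moments with infinite mean, and of no earlier appearance of this threshold.

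Section 2 states the lower bounds, and Section 3 constructs the estimator that shows the exponent to be sharp. Section 4 works out the Gaussian and Student cases. The proofs are in Section 5.

\head{2. Moment formulation and efficiency}
Consider the model
\begin{equation}
X_t=\sigma_t\varepsilon_t,\qquad \sigma_t^2=\omega_0+\alpha_0X_{t-1}^2,\qquad \theta_0=(\omega_0,\alpha_0)^T\in(0,\infty)^2,
\end{equation}
where the $\varepsilon_t$ are independent and identically distributed with mean $0$ and variance $1$. Write
\[
x_t=X_t^2,\qquad \xi_t=\varepsilon_t^2,\qquad h(x)=\omega_0+\alpha_0x,\qquad Y_t=(1,x_t)^T .
\]

\stm{Assumption 1}
\begin{itemize}
\item[(i)] For some $\kappa>0$, $E(\alpha_0\xi_t)^\kappa=1$ and $E\xi_t^\kappa\log^+\xi_t<\infty$.
\item[(ii)] $\log\xi_t$ has a positive $C^\infty$ density $f$ on $\mathbb R$, and $\int (f')^2/f<\infty$.
\end{itemize}
Gaussian and standardized Student innovations satisfy this assumption whenever $E\log(\alpha_0\xi_t)<0$. By convexity, $E(\alpha_0\xi_t)^r<1$ for $0<r<\kappa$. We work with the stationary ergodic solution of (1). By Kesten (1973) and Goldie (1991), there is $c>0$ with
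\begin{equation}\label{tail}
P(x_t>y)\sim cy^{-\kappa}\qquad (y\to\infty).
\end{equation}
Thus $EX_t^8<\infty$ if and only if $\kappa>4$. In that case the asymptotic variances compared by Chandra (2008) are
\[
V_{LS}=\Var(\xi_1)\,\mathcal U^{-1}\mathcal R\,\mathcal U^{-1}\ \ge\ V_{EF}=\Var(\xi_1)\,\Gamma^{-1},
\]
where $\mathcal U=E(Y_0Y_0^T)$, $\mathcal R=E(\sigma_1^4Y_0Y_0^T)$ and $\Gamma=E(\sigma_1^{-4}Y_0Y_0^T)$. The matrix $\Gamma$ is finite and positive definite for every $\kappa$.

Fix an integer $J\ge1$. The statistic studied in this paper is
\[
M_{n,k}=\Bigl(\sum_{t=1}^n x_{t-1}^ix_t^j:\ 0\le i\le k,\ 0\le j\le J\Bigr).
\]
With $J=1$ it determines every estimating function $\sum_t q(x_{t-1})(x_t-\theta^TY_{t-1})$ whose weight $q$ is a polynomial of degree less than $k$. In particular, LS is a function of $M_{n,2}$. With $J=2$ and $k$ large enough, it also determines the usual GMM weight matrices.

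Let $d\ge0$ be the largest integer strictly less than $\kappa/2$. The monomial $x_0^ix_1^j$ has finite variance exactly when $i+j\le d$. Let $\mathcal H$ be the space of square integrable functions $s(x_0,x_1)$ with $E(s\mid x_0)=0$, with the $L^2$ norm, and put
\[
S_n(s)=n^{-1/2}\sum_{t=1}^n s(x_{t-1},x_t),\qquad
\mathcal E=\mathrm{span}\{h(x_0)^l(\xi_1^j-E\xi_1^j):1\le j\le l\le d\}.
\]
Equivalently, $\mathcal E$ consists of the functions $\phi-E(\phi\mid x_0)$, where $\phi(x_0,x_1)$ is a polynomial of total degree at most $d$. Its elements are themselves such polynomials. We write $s^*$ for the orthogonal projection of $s\in\mathcal H$ on $\mathcal E$.

We now describe the local alternatives. Let $u\in\mathbb R^2$, and let $g$ be bounded with $Eg(\xi_1)=E\xi_1g(\xi_1)=0$. Denote by $P_{n,u,g}$ the stationary law of $(x_0,\ldots,x_n)$ when the parameter is $\theta_0+u/\sqrt n$ and the density of $\xi_t$ is multiplied by $1+g/\sqrt n$. Put $\psi_t=-(f'/f)(\log\xi_t)$. The standard local asymptotic normality (LAN) expansion (see Drost et al.\ (1997)) states that $L_n=dP_{n,u,g}/dP_{n,0,0}$ satisfies
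\begin{equation}\label{lan}
\log L_n=S_n(s)-\tfrac12\|s\|^2+o_p(1),\qquad s=\frac{u^TY_0}{h(x_0)}\,\psi_1+g(\xi_1).
\end{equation}
The initial value contributes only $o_p(1)$. Indeed, for small $r$ the terms of $\sigma_0^2=\omega\sum_{j\ge0}\prod_{i=1}^j\alpha\xi_{-i}$ have geometrically decreasing $r$th moments, uniformly in large $n$. Hence $\sigma_0^2$ converges in law along the alternatives, and $\log\sigma_0^2+\log\xi_0$ converges in total variation.

If only $M_{n,k}$ is observed, the likelihood ratio is $E(L_n\mid M_{n,k})$. Our main result gives its expansion.

\stm{Theorem 1.} {\it Suppose that Assumption 1 holds, that $J\ge\max(d,1)$ is fixed, and that $d\le k_n\le n^\gamma$ for some $\gamma<1/(2\kappa+1)$. Then, for every $(u,g)$ and with $s$ as in \eqref{lan},
\[
\log E(L_n\mid M_{n,k_n})=S_n(s^*)-\tfrac12\|s^*\|^2+o_p(1).
\]}

\stm{Remark 1.} The statistic $S_n(s^*)$ involves only moments of total degree at most $d$. These are therefore locally asymptotically sufficient for $M_{n,k_n}$. General conditions under which LAN survives a loss of information were studied by Le Cam and Yang (1988). The task here is to identify how much information remains.

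\medskip
To state the consequences, let $Z=(1,x_0,\ldots,x_0^{d-1})^T$ for $d\ge2$, and define
\[
\Gamma_d=E(Y_0Z^T)\{E(\sigma_1^4ZZ^T)\}^{-1}E(ZY_0^T).
\]
Note that $\Gamma_2=\mathcal U\mathcal R^{-1}\mathcal U$. An estimator is \emph{regular} along a family of alternatives if $\sqrt n(\hat\theta_n-\theta_0)-u$ has the same limit law under $P_{n,u,g}$ for all $(u,g)$ in the family.

\stm{Theorem 2.} {\it Suppose that Assumption 1 holds, that $J$ is fixed, and that $k_n\le n^\gamma$ for some $\gamma<1/(2\kappa+1)$. Let $\hat\theta_n=(\hat\omega_n,\hat\alpha_n)^T$ be any measurable function of $M_{n,k_n}$.
\begin{itemize}
\item[(a)] Let $\kappa\le4$. Then, even if the innovation law is known, for every $K>0$,
\[
\lim_{R\to\infty}\limsup_{n\to\infty}\ \inf_{|\theta-\theta_0|\le R/\sqrt n}P_\theta\bigl(\sqrt n\,|\hat\alpha_n-\alpha|\le K\bigr)=0 .
\]
The same holds for $\hat\omega_n$.
\item[(b)] Let $4<\kappa\le6$. If $\hat\theta_n$ is regular along all $(u,g)$, its limit law is the convolution of $\mathcal N(0,V_{LS})$ with a probability measure.
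\item[(c)] Let $\kappa>4$ and let the innovations be Gaussian. If $\hat\theta_n$ is regular along all $(u,0)$, its limit law is the convolution of $\mathcal N(0,2\Gamma_d^{-1})$ with a probability measure. Moreover, $2\Gamma_d^{-1}-V_{EF}$ is positive definite.
\end{itemize}}

\stm{Remark 2.} By (a), no estimator in this class can dispense with the eighth moment that Chandra (2008) assumes for LS. By (b), $V_{LS}$ is itself an information bound when $4<\kappa\le6$. The bound in (c) is the variance of optimal GMM with instruments $1,x_{t-1},\ldots,x_{t-1}^{d-1}$ (Hansen (1982)). That estimator is a function of $M_{n,2d}$, so raising the degree from $2d$ to $n^\gamma$ gains nothing.

\head{3. A closed-form estimator above the threshold}
We imitate the EF weights by polynomials fitted to the sample. For $c>0$ and $m<n$, let $q_c$ minimize
\begin{equation}\label{fit}
\sum_{t=1}^n\{1-(c+x_{t-1})q(x_{t-1})\}^2
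\end{equation}
over polynomials $q$ of degree at most $m$. Define
\[
\Psi_n(c)=\Bigl(\sum_{t=1}^nq_c(x_{t-1})^2Y_{t-1}Y_{t-1}^T\Bigr)^{-1}\sum_{t=1}^nq_c(x_{t-1})^2Y_{t-1}x_t .
\]
Set $(\tilde\omega,\tilde\alpha)^T=\Psi_n(1)$ and $\hat\theta_n^{(M)}=\Psi_n(\tilde\omega/\tilde\alpha)$, with any fixed value when this is undefined. Every step solves a linear system, and the result is a function of $M_{n,2m+2}$ with $J=1$.

\stm{Theorem 3.} {\it Suppose that Assumption 1 holds, that $E\varepsilon_t^4<\infty$, and that $n^{1/(2\kappa+1)}\log n\le m<n$. Then
\[
\sqrt n(\hat\theta_n^{(M)}-\theta_0)=\Gamma^{-1}n^{-1/2}\sum_{t=1}^n\frac{Y_{t-1}}{\sigma_t^2}(\xi_t-1)+o_p(1)\stackrel{d}{\longrightarrow}\mathcal N(0,V_{EF}).
\]}

By Le Cam's third lemma this estimator is regular. For Gaussian innovations it is efficient. Hence the exponent in Theorems 1 and 2 cannot be increased.

\stm{Remark 3.} The exponent has a simple explanation. About $nB^{-\kappa}$ squared observations exceed a level $B$. A polynomial of degree $k$ can vanish at all of them if $k\gg nB^{-\kappa}$. It can stay bounded on $[0,B]$ and still vary on a unit scale near the origin if $k^2\gg B$. Some $B$ meets both requirements when $k\gg n^{1/(2\kappa+1)}$. The lower bound uses a level $B$ at which both fail.

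\stm{Remark 4.} Theorem 3 concerns the information in exactly known moments, and makes no claim about numerical stability. We leave open the transition at $\gamma=1/(2\kappa+1)$, as well as unbounded $J$, moments involving further lags, and models of higher order.

\head{4. Examples}
For Gaussian innovations and an integer $r\ge1$, we have $\kappa=r$ exactly when $\alpha_0=\{(2r-1)!!\}^{-1/r}$. Table 1 lists the first four regimes, with rounded endpoints.

\begin{table}[htbp]
\centering
\caption{Gaussian ARCH(1): sample moments below the critical exponent}
\medskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|c|l}
\hline
$\alpha_0$ & $d$ & $1/(2\kappa+1)$ & Conclusion at the $\sqrt n$ scale\\ \hline
$[0.577,3.562)$ & 0 & $[1/5,1)$ & no information\\
$[0.312,0.577)$ & 1 & $[1/9,1/5)$ & information on $EX_t^2$ only\\
$[0.214,0.312)$ & 2 & $[1/13,1/9)$ & LS is optimal\\
$[0.163,0.214)$ & 3 & $[1/17,1/13)$ & GMM with $1,x_{t-1},x_{t-1}^2$ is optimal\\ \hline
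\end{tabular}
\end{table}

In the third row, the variance bound for $\alpha_0$ is
\[
2\alpha_0^2\,E\{\sigma_t^4(\sigma_t^2-E\sigma_t^2)^2\}/\{\Var(\sigma_t^2)\}^2 .
\]
As $\alpha_0\uparrow105^{-1/4}$ this tends to infinity, because $E\sigma_t^8\ge\omega_0^4/(1-105\alpha_0^4)$ while $E\sigma_t^6$ stays bounded. Since $V_{EF}$ stays bounded, the jump in efficiency at the critical exponent can be arbitrarily large.

Chandra (2008) simulates ARCH(1) with $\alpha_0=0.1$ and $0.3$. The Gaussian design with $\alpha_0=0.3$ belongs to the third row. The $t_5$ designs have $\kappa<5/2$, so Theorem 2(a) applies to them with $k_n\le n^{1/6}$.

\head{5. Proofs}
Theorem 1 will follow once we show that $S_n(s)$ is asymptotically independent of $M_{n,k}$ whenever $s\perp\mathcal E$. We represent $S_n(s)$, approximately, as the divergence of a vector field that moves only observations of moderate size and preserves a fixed large number of moments. Such a field changes the remaining moments very little, and the large observations absorb the change. The integration by parts is the finite-dimensional form of the Malliavin calculus (see Bally and Caramellino (2016)). Its combination with Stein's method to prove asymptotic independence appears, in a different setting, in Pimentel (2022).

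Expectations are taken under $\theta_0$. The letters $c,C$ denote positive constants that do not depend on $n$. Put $z_t=\log x_t$, $\partial_t=\partial/\partial z_t$ and $\rho_t=\alpha_0x_t/h(x_t)\in(0,1)$. Given $z_0$, the vector $(z_1,\ldots,z_n)$ has density $\prod_tf(z_t-\log h(x_{t-1}))$. For a vector field $V=\sum_{t=1}^{n-1}V_t\partial_t$, define
\[
\delta V=\sum_t\{V_t(\psi_t-\rho_t\psi_{t+1})-\partial_tV_t\}.
\]
In all fields below, $V_t$ is $C^1$, is bounded together with its first derivatives, and vanishes for $z_t$ outside a compact interval. Integration by parts gives
\begin{equation}\label{ibp}
E(VF)=E(F\,\delta V)
\end{equation}
for every square integrable $C^1$ function $F$ such that each $V_t\partial_tF$ is bounded. Also $\delta(aV)=a\,\delta V-Va$ for a $C^1$ function $a$.

Let $\mathcal P_k$ be the space of polynomials $\phi(x,y)$ of degree at most $k$ in $x$ and at most $J$ in $y$. Write $M_n(\phi)=\sum_{t=1}^n\phi(x_{t-1},x_t)$. Let $\mathcal T$ be the span of $1$ and $y^j-x^j$, $1\le j\le J$. For $\phi\in\mathcal T$ the sum $M_n(\phi)$ depends only on $x_0$ and $x_n$, so every field annihilates it.

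An \emph{elementary field} has the form
\[
W=\sum_{j=1}^{m-1}b_j(z_0,\ldots,z_m)\,\partial_j,\qquad b_j\in C_c^\infty(\mathbb R^{m+1}).
\]
Let $W^{(n)}$ be the sum of those time translates of $W$ whose windows lie in $\{0,\ldots,n\}$. A \emph{local field} is a finite formal linear combination of elementary fields, and $W^{(n)}$ is extended linearly. Define
\[
Z_n(W)=n^{-1/2}\delta W^{(n)},\qquad \|W\|=\lim_n\|Z_n(W)\|_2,\qquad \ell_\phi(W)=\lim_n n^{-1}W^{(n)}M_n(\phi).
\]
The last limit is a constant, and the convergence is bounded and almost sure, by the ergodic theorem. For the second limit, observe that if $G(z_0,\ldots,z_m)\in L^2$ has $E(G\mid z_0)=0$, then its translates $G_t$ are orthogonal at distances of $m$ or more. Hence the following limit exists, and
\begin{equation}\label{range}
\lim_n n^{-1}E\Bigl(\sum_{t=1}^nG_t\Bigr)^2\le2m\,EG^2 .
\end{equation}
This applies to $G=\delta W$, by integration by parts.

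\stm{Lemma 1.} {\it Fix $D\ge J$, and let $\phi_1,\ldots,\phi_r$ be the monomials $x^iy^j$ with $1\le i\le D$, $0\le j\le J$. They form a basis of $\mathcal P_D$ modulo $\mathcal T$. There are local fields $W_1,\ldots,W_r$ with $\ell_{\phi_i}(W_l)=1_{\{i=l\}}$. Moreover, for every $s\in\mathcal H$ orthogonal to $\mathcal E$ and every $\epsilon>0$, there is a local field $W$ with
\[
\ell_{\phi_i}(W)=0\quad(1\le i\le r),\qquad \limsup_n\|Z_n(W)-S_n(s)\|_2\le\epsilon .
\]}

\prf{Proof.}
\step{Step 1: dual fields.} For a polynomial $\phi$, write $\dot\phi=\partial_1\{\phi(x_0,x_1)+\phi(x_1,x_2)\}$. For $W=b(z_0,z_1,z_2)\partial_1$ we have $\ell_\phi(W)=E(b\dot\phi)$. Thus $\ell_\phi=0$ implies $\dot\phi\equiv0$. If $\dot\phi\equiv0$, differentiation in $x_2$ shows that the mixed derivative of $\phi$ vanishes. Then $\phi=p(x)+q(y)$ with $p'+q'=0$, so $\phi\in\mathcal T$. The functionals $\ell_{\phi_i}$ are therefore linearly independent, and the fields $W_l$ exist.

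\step{Step 2: approximation without constraints.} The functions $a\psi_1-\partial_1a$, with $a(z_0,z_1)\in C_c^\infty(\mathbb R^2)$, are dense in $\mathcal H$. Indeed, $af(z_1-\log h(x_0))$ ranges over all test functions. An element of $\mathcal H$ orthogonal to all $a\psi_1-\partial_1a$ therefore does not depend on $z_1$, and so is zero.

For such an $a$, put $r_j=\rho_1\cdots\rho_{j-1}$ and $\chi=\prod_{i=2}^m\chi_0(z_i/R)$, where $\chi_0\in C_c^\infty(\mathbb R)$ takes values in $[0,1]$ and equals $1$ near $0$. For $W=a\chi\sum_{j=1}^{m-1}r_j\partial_j$, the sum defining $\delta W$ telescopes:
\[
\delta W=\chi\,(a\psi_1-\partial_1a-ar_m\psi_m)+O(m/R).
\]
The translates of $ar_m\psi_m$ are martingale differences. Their $L^2$ norm tends to $0$ as $m\to\infty$, because $r_m\le1$ and $r_m\to0$ almost surely by ergodicity. Choose $m$ large, then $R$ large, and apply \eqref{range}. Since $\|S_n(s)\|_2=\|s\|$, it follows that for every $s\in\mathcal H$ there is a local field with
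\begin{equation}\label{approx}
\limsup_n\|Z_n(W)-S_n(s)\|_2\le\epsilon .
\end{equation}

\step{Step 3: low degrees.} Let $\phi$ have total degree at most $d$. The transition operator $\mathsf P$ of $\{x_t\}$ is triangular on polynomials of degree at most $d$, with diagonal entries $E(\alpha_0\xi_1)^i<1$ for $1\le i\le d$. Hence $E(\phi\mid x_0)-E\phi=p(x_0)-\mathsf Pp(x_0)$ for such a polynomial $p$. Therefore
\[
\phi-E\phi=e_\phi+p(x_0)-p(x_1),\qquad e_\phi=\phi-E(\phi\mid x_0)+p(x_1)-\mathsf Pp(x_0)\in\mathcal E .
\]
By \eqref{ibp}, $\ell_\phi(W)=\lim_nE\{Z_n(W)S_n(e_\phi)\}$. So $\ell_\phi$ is bounded for the seminorm $\|\cdot\|$. If $s\perp\mathcal E$ and \eqref{approx} holds, then $|\ell_\phi(W)|\le\epsilon\|e_\phi\|$. Subtracting multiples of the $W_l$, we can thus arrange that $\ell_{\phi_i}(W)=0$ for all $\phi_i$ of total degree at most $d$, at a cost of $C\epsilon$ in \eqref{approx}. Here $C$ does not depend on $\epsilon$.

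\step{Step 4: high degrees.} Let $\phi$ be a nonzero combination of the $\phi_i$ of total degree greater than $d$. We claim that $\ell_\phi$ is unbounded. Its top homogeneous part $\varphi$ has degree $\nu\ge\kappa/2$, and $\dot\varphi\not\equiv0$ by Step 1. After changing sign if necessary, choose a nonzero $b\ge0$ in $C_c^\infty(\mathbb R^3)$ supported where $\dot\varphi>0$. Put $b_R=b(z_0-R,z_1-R,z_2-R)$.

For large $R$, we have $\dot\phi\ge ce^{\nu R}$ on the support of $b_R$. On that support $\log\xi_1$ and $\log\xi_2$ lie in a compact set that does not depend on $R$. Hence \eqref{tail} and the positivity of $f$ give
\[
\ell_\phi(b_R\partial_1)\ge ce^{(\nu-\kappa)R},\qquad E\{\delta(b_R\partial_1)\}^2\le Ce^{-\kappa R}.
\]
Take $N$ large values $R_i$ for which the supports are disjoint, and let $W'=\sum_ie^{\kappa R_i/2}b_{R_i}\partial_1$. Then $\ell_\phi(W')\ge cN$, while $\|W'\|\le C\sqrt N$ by \eqref{range}. This proves the claim.

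Let $\mathcal K$ be the common kernel of the low-degree functionals. The subtraction in Step 3 is a bounded projection onto $\mathcal K$ that leaves the high-degree functionals unchanged. So every nonzero combination of the latter is unbounded on $\mathcal K$. The image of $\{W'\in\mathcal K:\|W'\|\le\epsilon\}$ under the vector of high-degree functionals is thus a convex set contained in no half-space. It is therefore the whole Euclidean space. A further correction of seminorm at most $\epsilon$ now makes all $\ell_{\phi_i}(W)$ vanish. Since $\epsilon$ was arbitrary, the lemma follows. \qed

\medskip
The restriction on $\gamma$ enters only through the next lemma. We use three classical inequalities for a polynomial $p$ of degree at most $m$ (see Borwein and Erd\'elyi (1995)). If $|p|\le1$ on $[0,B]$, then on that interval $|p'|\le2m^2/B$ (Markov) and $|p'(x)|\le m/\sqrt{x(B-x)}$ (Bernstein). If $|p|\le1$ on $[0,B/2]$, then $|p|\le6^m$ on $[0,B]$ (Chebyshev).

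\stm{Lemma 2.} {\it Let $0<\gamma<1/(2\kappa+1)$, $k=\lceil n^\gamma\rceil$ and $K=(J+1)k$. There are constants $c_0,C_0>0$ and, for large $n$, a basis $\pi_1,\ldots,\pi_K$ of $\mathcal P_k$ modulo $\mathcal T$, such that the following hold for all fixed $L\ge1$ and $D\ge J$, uniformly in $l$.
\begin{itemize}
\item[(i)] There is $\tilde\pi_l\in\mathcal P_D$ such that the first derivatives of $\pi_l-\tilde\pi_l$ are $O(n^{-c_0D})$ on $[0,L]^2$.
\item[(ii)] There are fields $R_l$ and a $C^1$ function $\chi_n$ of the sample, with $0\le\chi_n\le1$ and $P(\chi_n=1)\to1$, such that
\[
R_lM_n(\pi_i)=\chi_n1_{\{i=l\}},\qquad E|\delta R_l|=O(n^{C_0}).
\]
The $t$th component of $R_l$ vanishes unless $x_t>L$. Also $\partial_t\chi_n=0$ whenever $x_{t-1},x_t,x_{t+1}<L$.
\end{itemize}}

\prf{Proof.}
\step{Step 1: the basis.} Choose $\beta$ with $2\gamma<\beta<(1-\gamma)/\kappa$, and put
\[
B=n^\beta,\qquad \lambda=B/k,\qquad w(x)=(1-x/B)_+^k .
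\]
Each class of $\mathcal P_k$ modulo $\mathcal T$ has exactly one representative $\phi=\sum_{j=0}^Jq_j(x)y^j$ with $q_j(\lambda)=0$ for all $j$. For this representative define
\[
G_j=h^jq_j'w,\qquad N_j=\max_{[0,B]}|G_j|,\qquad N_+=\sum_{j\ge1}N_j,\qquad N=N(\phi)=N_0+N_+ .
\]
Then $N$ is a norm on the $K$-dimensional space of representatives. By Auerbach's lemma, there is a basis with $N(\pi_l)=1$ and $\max_l|a_l|\le N(\sum_la_l\pi_l)$ for all $a\in\mathbb R^K$.

On $[0,B]$, the function $q_j'w$ is a polynomial of degree at most $2k$ bounded by $CN$. By Markov's inequality its $i$th derivative is $O((k^2/B)^iN)$. On $[0,L]$, the $i$th derivative of $1/w$ is $O((k/B)^i)$. Leibniz's rule gives $q_j^{(D+1)}=O((k^2/B)^DN)$ on $[0,L]$. Replacing each $q_j$ by its Taylor polynomial of degree $D$ at $0$ proves (i), with $c_0=\beta-2\gamma$.

\step{Step 2: polynomial estimates.} Put $Q(v,x)=w(x)\sum_{j\ge1}jx^{j-1}q_j(v)$. For $1\le t<n$,
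\begin{equation}\label{der}
w(x_t)\,\partial_tM_n(\phi)=x_t\Bigl\{\sum_{j=0}^JG_j(x_t)\xi_{t+1}^j+Q(x_{t-1},x_t)\Bigr\}.
\end{equation}
We claim that, for $x\ge1$ and $x/4\le v\le x$,
\begin{equation}\label{est}
|Q|\le CN_+\log n,\qquad |v\,\partial_vQ|\le CN,\qquad |x\,\partial_xQ|+|xG_j'(x)|\le CkN\log n .
\end{equation}
All these quantities vanish for $x\ge B$. For $x<B$ and $j\ge1$,
\[
w(x)x^{j-1}|q_j(v)|\le CN_j\Bigl|\int_\lambda^v\Bigl(\frac xy\Bigr)^{j-1}\frac{w(x)}{w(y)}\,\frac{dy}y\Bigr| .
\]
If $v\le y\le\lambda$, then $x/y\le4$ and $w(y)\ge1/4$. If $\lambda\le y\le v$, then $x/y\le1+(x-y)/\lambda$ and $w(x)/w(y)\le e^{-(x-y)/\lambda}$. In both cases the factor multiplying $dy/y$ is bounded. This proves the first estimate, term by term. The second follows from $w(x)\le w(v)$ and the definition of $N_j$.

For $x\le0.95B$, the third estimate follows from the termwise bound just proved, from $|xw'/w|\le Ck$, and from Bernstein's inequality for $G_j$, which has degree at most $3k$. To treat larger $x$, note that $|h^jq_j'|\le2^kN_j$ on $[0,B/2]$. Chebyshev's inequality gives $|h^jq_j'|\le C12^kN_j$ on $[0,B]$. On $[0.95B,B]$ we have $w\le20^{-k}$ and $|xw'|\le Ck20^{-k}$. With Markov's inequality, this shows that $|G_j|+|xG_j'|\le0.7^kN_j$ and $|x\,\partial_xQ|\le0.7^kN$ there for large $n$. This completes the proof of \eqref{est}.

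In particular, $|G_j|$ attains its maximum in $[0,0.95B]$. This is an instance of the restricted range property of weighted polynomials (Mhaskar and Saff (1985)). By Markov's inequality, $G_j$ oscillates by $O(N_jk^2/B)=o(N_j)$ on $[0,2L]$. Hence, for large $n$,
\begin{equation}\label{where}
N_j\le2\max_{[2L,\,0.95B]}|G_j| .
\end{equation}

\step{Step 3: the sample fills a grid.} Let $\eta=(\log n)^{-3}$ and $y_i=2L(1+\eta/k)^i$. For $i\ge0$ with $y_i\le0.95B$ and for $0\le l\le J$, say that cell $(i,l)$ is visited if, for some $1\le t<n$,
\[
x_{t-1}\in[y_i/2,(1+\eta)y_i/2],\qquad x_t\in[y_i,y_{i+1}],\qquad \xi_{t+1}\in[2l+1,2l+2].
\]
We show that all $O(k\log^4n)$ cells are visited with probability tending to $1$.

Fix a Lipschitz function $\tau$ with $1_{[1,2]}\le\tau\le1_{[1/2,4]}$. For a power of two $y\in[1,B]$, put $\tau_t=\tau(x_t/y)$. By \eqref{tail} and the positivity of $f$, $E\tau_0\ge cy^{-\kappa}$. Two chains with the same innovations satisfy $|x_j-x_j'|=|x_0-x_0'|\prod_{i=1}^j\alpha_0\xi_i$. Take $x_0'$ stationary and fix $0<a<\min(1,\kappa)$. Since $\tau$ is H\"older continuous of order $a$,
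\[
|E(\tau_j\mid x_0)-E\tau_0|\le C\{E(\alpha_0\xi_1)^a\}^j\qquad\text{when }x_0\le4y .
\]
Thus $\Var(\sum_{t=0}^{n-3}\tau_t)\le CnE\tau_0$. By Chebyshev's probability inequality, outside an event of probability $O(B^\kappa/n)=o(1)$, the chain visits every one of the intervals $[y/2,4y]$ at least $cnB^{-\kappa}$ times up to time $n-3$.

Suppose that $y\le y_i<2y$. From any point of $[y/2,4y]$, the next three steps produce a visit to cell $(i,l)$ with probability at least $c\eta^2/k$, because $f$ is bounded below on compact sets. Apply the strong Markov property at successive visits spaced at least three steps apart. The probability that the interval is visited $cnB^{-\kappa}$ times and the cell is missed is at most $\exp(-cnB^{-\kappa}\eta^2/k)$. Since $1-\beta\kappa-\gamma>0$, a union bound finishes this step.

\step{Step 4: nondegeneracy.} Let $\zeta_t\in[0,1]$ be a product of fixed smooth cutoffs in $z_t-\log L$, $z_{t-1}-z_t$ and $\log\xi_{t+1}$, with bounded derivatives, such that
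\begin{align*}
\zeta_t&=0\quad\text{unless } x_t>L,\ \ 1/4\le x_{t-1}/x_t\le1,\ \ \xi_{t+1}\le2J+3,\\
\zeta_t&=1\quad\text{if } x_t\ge2L,\ \ 1/3\le x_{t-1}/x_t\le2/3,\ \ \xi_{t+1}\le2J+2 .
\end{align*}
Define the $(n-1)\times K$ matrix $A$ by $A_{tl}=\zeta_tw(x_t)\partial_tM_n(\pi_l)$, and put $\Sigma=A^TA$.

Suppose that all cells are visited. Let $a\in\mathbb R^K$, $\phi=\sum_la_l\pi_l$ and $\Delta=|Aa|+\eta N\log n$. By \eqref{est}, $G_j$ and $Q$ oscillate by at most $C\eta N\log n$ on a cell. By \eqref{der}, for each $i$ the polynomial
\[
\xi\longmapsto\sum_{j=0}^JG_j(y_i)\xi^j+Q(y_i/2,y_i)
\]
is then bounded by $C\Delta$ at $J+1$ points of $[1,2J+2]$ that are at least $1$ apart. By Lagrange interpolation its coefficients are bounded by $C\Delta$.

In view of \eqref{est} and \eqref{where}, the coefficients with $j\ge1$ give $N_+\le C\Delta$. The constant coefficient gives $N_0\le C\Delta+CN_+\log n$. Hence $N\le C\Delta\log n$. Since $\eta\log^2n\to0$, it follows that $N\le C|Aa|\log n$. Finally $|a|\le\sqrt K\,N$, so for large $n$,
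\[
\mathrm{tr}\,\Sigma^{-1}\le CK^2\log^2n\le n^2 .
\]

\step{Step 5: the fields.} Let $\chi_n$ be a fixed smooth cutoff function of $n^{-2}\,\mathrm{tr}\,\Sigma^{-1}$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty]$. Singular $\Sigma$ corresponds to the value $\infty$. Steps 3 and 4 give $P(\chi_n=1)\to1$. Put
\[
R_l=\chi_n\sum_{t=1}^{n-1}\zeta_tw(x_t)(A\Sigma^{-1})_{tl}\,\partial_t .
\]
Then $R_lM_n(\pi_i)=\chi_n(A^TA\Sigma^{-1})_{il}=\chi_n1_{\{i=l\}}$.

By \eqref{der} and \eqref{est}, the entries of $A$ and their first derivatives in $z$ are $O(Bk\log n)$ everywhere. The same is true of $\zeta_tw(x_t)$. On the support of $\chi_n$ we have $\|\Sigma^{-1}\|\le2n^2$. So the components of $R_l$ and their first derivatives are bounded by a power of $n$ whose exponent depends on neither $L$ nor $D$. As $E|\psi_t|<\infty$, this yields $C_0$. The last two assertions of (ii) hold because row $t$ of $A$ depends only on $z_{t-1},z_t,z_{t+1}$, and $\zeta_t=0$ for $x_t\le L$. \qed

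\stm{Lemma 3.} {\it Let $k$ be as in Lemma 2, and let $s\in\mathcal H$ be orthogonal to $\mathcal E$. Then
\[
E(e^{\mathrm iS_n(s)}\mid M_{n,k})\longrightarrow e^{-\|s\|^2/2}\qquad\text{in }L^1 .
\]}

\prf{Proof.} Choose $D\ge J$ with $c_0D>C_0+2$. Given $\epsilon>0$, take $W,W_1,\ldots,W_r$ from Lemma 1. Then choose $L\ge1$ larger than every value of any $x_t$ in the supports of their coefficients, and apply Lemma 2. Write $Z_n=Z_n(W)$.

\step{Step 1: preserving $\mathcal P_D$ exactly.} Define a matrix $H$ and a vector $e$ by
\[
H_{il}=n^{-1}W_l^{(n)}M_n(\phi_i),\qquad e_i=n^{-1}W^{(n)}M_n(\phi_i).
\]
They are bounded, and $H\to I$ and $e\to0$ almost surely. Let $a_0$ be a fixed smooth cutoff function of $H$ that equals $1$ near $I$ and vanishes for $\|H-I\|\ge1/2$. Put $(a_1,\ldots,a_r)^T=a_0H^{-1}e$ and
\[
V=n^{-1/2}\Bigl(a_0W^{(n)}-\sum_{l=1}^ra_lW_l^{(n)}\Bigr).
\]
Then $VM_n(\phi)=0$ identically for all $\phi\in\mathcal P_D$. Moreover $V_t=O(n^{-1/2})$, and $V_t=0$ unless $x_{t-1},x_t,x_{t+1}<L$. Lemma 2 therefore gives
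\begin{equation}\label{small}
V\chi_n=0,\qquad VM_n(\pi_l)=VM_n(\pi_l-\tilde\pi_l)=O(n^{1/2-c_0D}).
\end{equation}

Each partial derivative of $H$ and $e$ is $O(1/n)$. So $W^{(n)}a_0$ and $W_l^{(n)}a_l$ are bounded, and
\[
\delta V=a_0Z_n-\sum_la_lZ_n(W_l)+O(n^{-1/2}).
\]
Here $a_0\to1$ and $a_l\to0$ boundedly for $l\ge1$. Next, the quantities $n^{-1}W_l^{(n)}(\delta W^{(n)})$ and $n^{-1}W^{(n)}(\delta W^{(n)})$ are, up to $O(1/n)$, ergodic averages of bounded functions. By \eqref{ibp} the last one has mean $EZ_n^2$. Consequently
\begin{equation}\label{stein}
\delta V-Z_n\to0\quad\text{and}\quad VZ_n\to\|W\|^2\qquad\text{in }L^1 .
\end{equation}

\step{Step 2: absorbing the remainder.} Let $F$ be a smooth compactly supported function of $(z_0,z_n,M_n(\pi_1),\ldots,M_n(\pi_K))$ with $|F|\le1$. The chain rule and Lemma 2(ii) give
\[
\chi_nVF=\sum_{l=1}^K\{VM_n(\pi_l)\}\,R_lF .
\]
Both $Z_n$ and $VM_n(\pi_l)$ are smooth functions of terms that depend on one window of coordinates and are supported where all $x_t$ in that window are below $L$. Their derivatives in $z_t$ thus vanish when $x_t>L$, so $R_l$ annihilates them. By \eqref{ibp} and \eqref{small}, for real $v$,
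\begin{equation}\label{absorb}
E(\chi_ne^{\mathrm ivZ_n}VF)=\sum_{l=1}^KE\bigl[e^{\mathrm ivZ_n}\{VM_n(\pi_l)\}F\,\delta R_l\bigr]=O(Kn^{1/2-c_0D+C_0})=o(1),
\end{equation}
uniformly in $F$ and $v$.

\step{Step 3: conclusion.} Put $\Phi_n(v)=E(\chi_nFe^{\mathrm ivZ_n})$. By \eqref{ibp} and \eqref{small}--\eqref{absorb},
\[
\Phi_n'(v)=\mathrm iE\{V(\chi_nFe^{\mathrm ivZ_n})\}+o(1)=-v\|W\|^2\Phi_n(v)+o(1),
\]
uniformly in $F$ and $0\le v\le1$. Hence $\Phi_n(1)=e^{-\|W\|^2/2}\Phi_n(0)+o(1)$. Now $P(\chi_n=1)\to1$, and Lemma 1 implies that $\|W\|$ and $\|s\|$ differ by at most $\epsilon$. Therefore
\[
\limsup_n\ \sup_F\bigl|E\{F(e^{\mathrm iS_n(s)}-e^{-\|s\|^2/2})\}\bigr|\le2\epsilon .
\]
By approximation, the supremum is unchanged if $F$ ranges over all measurable functions of the same arguments with $|F|\le1$. These arguments determine $M_{n,k}$, and $\epsilon$ is arbitrary. \qed

\prf{Proof of Theorem 1.} We may assume $\gamma>0$. Write $M=M_{n,k_n}$ and $s'=s-s^*$. Since $M$ is a function of $M_{n,\lceil n^\gamma\rceil}$, Lemma 3 applies with $M$ and with $vs'$ for every real $v$. A bounded continuous function $G$ can be approximated uniformly on compact sets by uniformly bounded trigonometric polynomials, and $S_n(s')$ is tight. It follows that
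\begin{equation}\label{indep}
E\{G(S_n(s'))\mid M\}\longrightarrow\int G\,d\mathcal N(0,\|s'\|^2)\qquad\text{in }L^1 .
\end{equation}

Put $\Lambda_n=\exp\{S_n(s^*)-\|s^*\|^2/2\}$, and define $\Lambda_n'$ in the same way from $s'$. Since $k_n,J\ge d$, $\Lambda_n$ is a function of $M$. By \eqref{lan}, $L_n=\Lambda_n\Lambda_n'+o_p(1)$. By the martingale central limit theorem, $(\Lambda_n,\Lambda_n')$ converges in law to a pair of independent positive variables with mean $1$.

For $R>0$, let $L_{n,R}=(\Lambda_n\wedge R)(\Lambda_n'\wedge R)$. Since $EL_n=1$,
\[
E|L_n-L_{n,R}|=1-EL_{n,R}+2E(L_{n,R}-L_n)_+ ,
\]
and this tends to $0$ as $n\to\infty$ and then $R\to\infty$. By \eqref{indep}, $E(L_{n,R}\mid M)=(\Lambda_n\wedge R)(c_R+o_p(1))$, with constants $c_R\to1$. Hence $E(L_n\mid M)=\Lambda_n+o_p(1)$. Since $\log\Lambda_n$ is tight, we may take logarithms. \qed

\prf{Proof of Theorem 2.} Enlarging the statistic, we may assume that Theorem 1 applies. Write $h=h(x_0)$, and let $p_0=1,p_1,\ldots,p_d$ be the orthonormal polynomials of $\xi_1$. Then $\mathcal E$ is the orthogonal sum of the spaces
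\[
\mathcal E_j=\mathrm{span}\{h^j,\ldots,h^d\}\,p_j(\xi_1),\qquad 1\le j\le d .
\]

(a) If $d=0$, then $\mathcal E=\{0\}$, and we take $u=(-1,1)^T$. If $d=1$, take $u=(-Ex_0,1)^T$. Then $E(u^TY_0)=0$, so $\psi_1u^TY_0/h$ is orthogonal to $hp_1(\xi_1)$. In both cases $s^*=0$ for every alternative $(vu,0)$ with $v\in\mathbb R$. By Theorem 1 and Scheff\'e's lemma, the total variation distance between the laws of $M_{n,k_n}$ under $\theta_0$ and $\theta_0+vu/\sqrt n$ tends to $0$.

Choose $N$ values of $v$ that are more than $2K$ apart. The corresponding events $\{\sqrt n|\hat\alpha_n-\alpha|\le K\}$ are disjoint. Their probabilities under the respective parameters thus sum to at most $1+o(1)$. Now let $N\to\infty$. The same argument applies to $\hat\omega_n$, since the first coordinate of $u$ is nonzero.

For (b) and (c), integration by parts gives $E\psi_1=0$ and $E\psi_1\xi_1=1$. Thus $\{E\psi_1p_1(\xi_1)\}^2=1/\Var(\xi_1)$. The coordinates of $hZ$ span the same space as $h,\ldots,h^d$. Hence the projection of $\psi_1u^TY_0/h$ on $\mathcal E_1$ has squared norm $u^T\Gamma_du/\Var(\xi_1)$.

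(b) Here $d=2$, and $\mathcal E_2$ is spanned by $h^2p_2(\xi_1)$. Since $1,p_1,p_2$ are linearly independent, there is a bounded $g_0$ with $Eg_0=Eg_0p_1=0$ and $Eg_0p_2=1$. Its projection on $\mathcal E$ is a nonzero element of $\mathcal E_2$. So there is $b\in\mathbb R^2$ such that the choice $g=(b^Tu)g_0$ cancels the $\mathcal E_2$ component of $s$ for every $u$. Along this two-dimensional family, Theorem 1 shows that the experiment generated by $M_{n,k_n}$ is LAN with information $\Gamma_2/\Var(\xi_1)=V_{LS}^{-1}$. By the convolution theorem of H\'ajek (1970), the limit law of a regular estimator in a LAN experiment with nonsingular information $I$ has $\mathcal N(0,I^{-1})$ as a convolution factor. This proves (b).

(c) Now $\psi_1=(\xi_1-1)/2$, so $s^*\in\mathcal E_1$ when $g=0$. The information is $\Gamma_d/2\ge\Gamma_2/2>0$, and the convolution theorem applies again. Finally, $u^T(\Gamma-\Gamma_d)u$ is the squared distance of $u^TY_0/h$ from the span of $h,\ldots,h^d$. It vanishes only if the linear polynomial $u^TY_0$ is divisible by $h^2$, that is, only if $u=0$. Hence $\Gamma_d^{-1}-\Gamma^{-1}$ is positive definite. \qed

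\prf{Proof of Theorem 3.} Put $B=(n/\log n)^{2/(2\kappa+1)}$, so that $nB^{-\kappa}=\sqrt B\log n=o(m)$. By \eqref{tail}, with probability tending to $1$ at most $m/2$ of $x_0,\ldots,x_{n-1}$ exceed $B$. On that event, let $T$ be the Chebyshev polynomial of degree $\lfloor m/2\rfloor$, and put
\[
p(x)=\frac{T(1-2x/B)}{T(1+2c/B)}\prod_{t:\,x_{t-1}>B}\frac{x_{t-1}-x}{x_{t-1}+c}.
\]
This construction is borrowed from the analysis of conjugate gradients with outlying eigenvalues (Axelsson and Lindskog (1986)). Since $p(-c)=1$, we have $p=1-(c+x)q$ with $\deg q\le m$. The polynomial $p$ vanishes at the observations above $B$. On $[0,B]$ it satisfies
\[
|p|\le2\bigl(1+2\sqrt{c/B}\bigr)^{-\lfloor m/2\rfloor}=o(n^{-2}),
\]
uniformly for $c$ in a compact interval $\mathcal C\subset(0,\infty)$. As $q_c$ minimizes \eqref{fit},
\[
\sup_{c\in\mathcal C}\max_{t\le n}|1-(c+x_{t-1})q_c(x_{t-1})|=o_p(n^{-1}).
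\]

Define
\[
H_n(c)=\frac1n\sum_{t=1}^n\frac{Y_{t-1}Y_{t-1}^T}{(c+x_{t-1})^2},\qquad
G_n(c)=\frac1{\sqrt n}\sum_{t=1}^n\frac{Y_{t-1}h(x_{t-1})}{(c+x_{t-1})^2}(\xi_t-1).
\]
The fractions in these sums, and their derivatives in $c$, are uniformly bounded on $\mathcal C$. So $H_n$ converges uniformly to a continuous positive definite limit. Also $E\int_{\mathcal C}(|G_n|^2+|G_n'|^2)\,dc=O(1)$, which gives $\sup_{\mathcal C}|G_n|=O_p(1)$ and $|G_n(c)-G_n(c')|\le O_p(1)|c-c'|^{1/2}$. It follows that, uniformly on $\mathcal C$,
\[
\sqrt n\{\Psi_n(c)-\theta_0\}=H_n(c)^{-1}G_n(c)+o_p(1).
\]

Take $\mathcal C$ with $1$ and $\omega_0/\alpha_0$ in its interior. Then $\Psi_n(1)$ is consistent, so $\tilde\omega/\tilde\alpha\to\omega_0/\alpha_0$ in probability. By the continuity just proved, we may replace $c=\tilde\omega/\tilde\alpha$ by $\omega_0/\alpha_0$ on the right side. At that value $c+x_{t-1}=\sigma_t^2/\alpha_0$, which gives the stated expansion. The martingale central limit theorem completes the proof. \qed

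\head{6. References}
\begin{itemize}
\item[] Aknouche, A. (2012). Multistage weighted least squares estimation of ARCH processes in the stable and unstable cases. {\it Stat. Inference Stoch. Process.} 15, 241--256.
\item[] Axelsson, O. and Lindskog, G. (1986). On the rate of convergence of the preconditioned conjugate gradient method. {\it Numer. Math.} 48, 499--523.
\item[] Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. {\it Bernoulli} 22, 2442--2485.
\item[] Borwein, P. and Erd\'elyi, T. (1995). {\it Polynomials and Polynomial Inequalities}. New York: Springer.
\item[] Bose, A. and Mukherjee, K. (2003). Estimating the ARCH parameters by solving linear equations. {\it J. Time Ser. Anal.} 24, 127--136.
\item[] Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. {\it J. Econometrics} 34, 305--334.
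\item[] Chandra, S. A. (2008). Efficiency and influence function of estimators for ARCH models. arXiv:0812.0837.
\item[] Davis, R. A. and Mikosch, T. (1998). The sample autocorrelations of heavy-tailed processes with applications to ARCH. {\it Ann. Statist.} 26, 2049--2080.
\item[] Donald, S. G., Imbens, G. W. and Newey, W. K. (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. {\it J. Econometrics} 117, 55--93.
\item[] Drost, F. C., Klaassen, C. A. J. and Werker, B. J. M. (1997). Adaptive estimation in time-series models. {\it Ann. Statist.} 25, 786--817.
\item[] Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. {\it Econometrica} 50, 987--1007.
\item[] Gallant, A. R. and Tauchen, G. (1999). The relative efficiency of method of moments estimators. {\it J. Econometrics} 92, 149--172.
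\item[] Godambe, V. P. (1985). The foundations of finite sample estimation in stochastic processes. {\it Biometrika} 72, 419--428.
\item[] Goldie, C. M. (1991). Implicit renewal theory and tails of solutions of random equations. {\it Ann. Appl. Probab.} 1, 126--166.
\item[] H\'ajek, J. (1970). A characterization of limiting distributions of regular estimates. {\it Z. Wahrsch. Verw. Gebiete} 14, 323--330.
\item[] Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. {\it Econometrica} 50, 1029--1054.
\item[] Horv\'ath, L. and Liese, F. (2004). $L_p$-estimators in ARCH models. {\it J. Statist. Plann. Inference} 119, 277--309.
\item[] Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. {\it Acta Math.} 131, 207--248.
\item[] Kristensen, D. and Linton, O. (2006). A closed-form estimator for the GARCH(1,1) model. {\it Econometric Theory} 22, 323--337.
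\item[] Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. {\it Ann. Statist.} 16, 483--520.
\item[] Mhaskar, H. N. and Saff, E. B. (1985). Where does the sup norm of a weighted polynomial live? {\it Constr. Approx.} 1, 71--91.
\item[] Mikosch, T. and Straumann, D. (2002). Whittle estimation in a heavy-tailed GARCH(1,1) model. {\it Stoch. Proc. Appl.} 100, 187--222.
\item[] Pimentel, L. P. R. (2022). Integration by parts and the KPZ two-point function. {\it Ann. Probab.} 50, 1755--1780.
\item[] Rich, R. W., Raymond, J. and Butler, J. S. (1991). Generalized instrumental variables estimation of autoregressive conditional heteroskedastic models. {\it Economics Letters} 35, 179--185.
\end{itemize}

\end{document}
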